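# Choose a Mesh: A Nonlinear Céa Lemma for the Galerkin Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation theory of the Galerkin Transformer rests on a Céa-type lemma whose weights depend on the input and whose trial space is given in advance. We prove a Céa lemma with fixed weights for a trial space that moves with the input. The comparison class consists of the piecewise polynomials of degree $p$ on all meshes cut out by $k$ algebraic interfaces of bounded degree. The dimension is fixed, and no shape regularity is assumed.

For Darcy flow on a cube with fixed data and contrast, one network has, for every measurable coefficient, an energy error of at most $\varepsilon$ plus a constant times the best approximation error of the gradient and the flux. This network acts on the continuum. Its depth is $O(\log^2(1/\varepsilon))$, its width is polynomial in $k$, $p$ and $\log(1/\varepsilon)$, and the size of its pointwise layers is unrestricted. For the $L^2$ approximation of bounded functions the constant is $1+\eta$, and the total number of parameters is polynomial in $k$, $p$, $1/\eta$ and $\log(1/\varepsilon)$.

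Depth is necessary for both estimates. Already in the plane, a model that communicates through $L$ rounds of integrals needs at least of order $L^{-2}\varepsilon^{-1/(L+1)}$ of them. For the $L^2$ estimate with $k\ge2$ in dimension at least two, the optimal depth at width $d$ is of order $1+\log(1/\varepsilon)/\log d$, once $d$ exceeds a threshold polylogarithmic in $1/\varepsilon$.

## 1 Introduction

Solutions of partial differential equations often concentrate along material interfaces, thin channels and boundary layers. A mesh aligned with these features can be far smaller than a uniform mesh of the same accuracy. In operator learning the features move from one input to the next, so no single small mesh serves all inputs.

Cao [5] proposed that attention overcomes this difficulty through a *dynamic basis*. In the Galerkin Transformer, the columns of the queries, keys and values are read as functions, the product $K^\top V/n$ collects their inner products, and each layer produces a new basis from the previous one. This view is supported by a Céa-type lemma [5, Theorem 4.3]. However, the weights in its proof contain inverse Gram matrices of the input, and the error is compared only with the span of the current latent basis. The lemma does not say whether fixed weights can find a good basis, how good that basis can be, or whether updating it is ever necessary. The connection with adaptive methods is left for future study in [5, Appendix C.3].

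We answer these three questions by comparing a single network with the best mesh for each input.

**Main contributions.**

- **A nonlinear Céa lemma.** For Darcy flow with fixed data and contrast, a continuum Galerkin Transformer is quasi-optimal, up to a tolerance $\varepsilon$, among all anisotropic and curved meshes with $k$ interfaces of bounded degree. Its depth and width are polylogarithmic in $1/\varepsilon$. As in [5], its pointwise layers are universal approximators (Theorem 4.3).
- **An explicit dynamic basis.** In $L^2$, for bounded inputs, the quasi-optimality constant is $1+\eta$ and the whole network has polylogarithmic size. The refinement is driven by Gram matrices of normalized keys and values, the normalization pattern of [5] (Theorem 4.2).
- **Depth is necessary.** In the worst case, neither estimate is possible at bounded depth and polylogarithmic width, whatever the pointwise layers are. For the $L^2$ estimate we determine the optimal depth up to a constant factor (Theorem 4.4 and Corollary 4.5).

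## 2 Related Works

**Attention-based operator learners.** Universal approximation is known for attention on function spaces [4, 12], and even for networks whose only nonlocal operation is an average [17]. This raises the question of what the rest of the architecture contributes; see also [28]. Universality is a statement about compact sets of inputs. Our estimates hold on an entire ball of $L^\infty$ and adapt to each input in it.

**Adaptive approximation.** Instance optimality is known for tree approximation [2] and for adaptive finite elements for the planar Poisson equation [10]. These results use a number of elements proportional to that of the best mesh, but they compare only with refinements generated by a fixed rule. Anisotropic bisection is asymptotically optimal for smooth convex functions [9]. We compare with arbitrary meshes, for arbitrary inputs, and pay a polynomial overhead. Nonlinear integrands are essential, since few linear measurements cannot give $\ell^2$ instance optimality for all inputs [8].

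**Depth.** Communication arguments bound the depth of kernelized attention on discrete tasks at finite precision [25]. Adaptive inference by deep linear attention is studied in [24], and the depth needed to represent polynomial maps exactly is found in [30]. Our trade-off resembles those for multi-pass algorithms [6, 23], but it permits exact real arithmetic.

**Tools.** We use Tyler's iteration [27] for the radial isotropic position of Forster [11]. The margin that this position provides has been used for point location [16], and recursive partitions that every hyperplane crosses sparsely are classical [19]. Local fits are joined as in the partition of unity method [20]. The outer iteration for Darcy flow is that of [22], perturbed in the manner of adaptive wavelet methods [7].

## 3 Operator learning and free meshes

Let $\Omega=[0,1]^m$ carry a probability measure $\mu$. A sequence of length $n$ corresponds to the uniform measure on $n$ nodes. Unless stated otherwise, $\mu$ is Lebesgue measure. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and omit the subscript in the Lebesgue case.

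**Free meshes.** Fix $r\ge1$. Let $v(x)\in\mathbb R^D$ and $\psi(x)\in\mathbb R^{D_p}$ list the monomials of degree at most $r$ and $p$, respectively, starting with $1$. Unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^D$ define interfaces $\{\xi_i\cdot v=0\}$ and a sign vector $s(x)=(\operatorname{sign}\xi_i\cdot v(x))_i\in\{\pm1\}^k$, with $\operatorname{sign}0=1$. Let $\Sigma_{k,p}$ be the set of all functions
$$g(x)=c_{s(x)}\cdot\psi(x),$$
with arbitrary interfaces and coefficients. Put
$$\sigma_{k,p}(f)=\inf_{g\in\Sigma_{k,p}}\|f-g\|,\qquad B(g)=\max\{1,\max_s|c_s|\},\qquad \Gamma_\gamma(g)=\{x:\min_i|\xi_i\cdot v(x)|\le\gamma\}.$$
Up to null sets, $\Sigma_{k,p}$ contains the finite element space of degree $p$ on every mesh with at most $k/(m+1)$ simplices, however thin.

**Darcy flow.** Fix $\kappa>1$, a bounded source $f_0$ and a Lipschitz function $u_0$. For measurable $a:\Omega\to[1,\kappa]$, let $u_a\in u_0+H^1_0(\Omega)$ solve $-\nabla\cdot(a\nabla u_a)=f_0$. As is usual for mixed methods, we measure the best approximation of both the gradient and the flux:
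$$\mathcal E_{k,p}(a)=\inf_{g,g'}\big(\|\nabla u_a-g\|+\|a\nabla u_a-g'\|\big).$$
Here $g,g'\in(\Sigma_{k,p})^m$ share the same $k$ interfaces.

**The network.** A token $(x,\alpha)$ is first mapped to a row $y(x,\alpha)\in\mathbb R^d$. Given an input $f$, each encoder layer applies
$$\tilde y=y+yW^Q\int (yW^K)^\top(yW^V)\big|_{(x',f(x'))}\,d\mu(x'),\qquad y\leftarrow\tilde y+\operatorname{FFN}(\tilde y).$$
The feature extractor, the FFNs and the final decoder are pointwise ReLU networks. All results hold with or without layer normalization of the keys and values. The *depth* $L$ is the number of encoder layers and the *width* is $d$. The size of the pointwise networks enters only when we count parameters.

**Moment schemes.** An *$L$-round scheme with $M$ moments* computes
$$z_\ell=\int\Phi_\ell(x,f(x);z_1,\dots,z_{\ell-1})\,d\mu(x),\qquad z=(z_1,\dots,z_L)\in\mathbb R^M,$$
and returns $\mathcal G(f)(x)=\Psi(x,f(x);z)$. The maps $\Phi_\ell$ and $\Psi$ are arbitrary, provided that the integrands are integrable for every $z$. A Galerkin Transformer is such a scheme with $M\le Ld^2$. Fourier neural operators with finitely many modes are also moment schemes. Full softmax attention is not.

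Since a token can copy its own value, approximation of $f$ is measured through the *reconstruction* $\mathcal Rf(x)=\Psi(x,0;z)$. This is the output at a query token that does not see $f(x)$. It is what a network must compute, for example, to transport $f$ to a region where $f$ vanishes.

The letters $C,c$ denote positive constants depending only on $m$ and $r$, and in the upper bound for Darcy flow also on $\kappa,f_0,u_0$.

## 4 Attention-based adaptive approximation

### 4.1 A dynamic basis

Fix $k,p,L\ge1$, $\eta\in(0,1]$ and $\varepsilon,\gamma\in(0,\frac12]$. Set
$$\beta=\tfrac14\varepsilon^{2/L},\qquad \delta=\frac{\eta^2\beta}{4L},\qquad j=\lceil 8D\log(k/\delta)\rceil,\qquad \iota=\frac{\gamma}{kj}.$$
Cells are represented by weights $w:\Omega\to(0,1]$ of mass $|w|=\int w\,d\mu$. This keeps every step continuous in the input.

**Splitting a weight.** Give each token $D^2$ nearby copies
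$$v_q(x)=v(x)+\gamma D^{-1/2}(0,t_q,\dots,t_q^{D-1}),\qquad t_q=q/D^2,\quad 1\le q\le D^2.$$
Let $\langle\cdot\rangle$ denote the mean over $x\sim w\mu/|w|$ and uniform $q$. Starting from $A_0=I$, iterate
$$\omega_t=\frac{A_tv_q(x)}{|A_tv_q(x)|},\qquad H_t=D\langle\omega_t\omega_t^\top\rangle=R_tR_t^\top,\qquad A_{t+1}=R_t^{-1}A_t\tag{1}$$
until $t_*=\lceil C\log(1/\gamma)\rceil$, where $R_t$ is the Cholesky factor. Let $\chi_1,\dots,\chi_K$ be the multilinear hat functions of the grid of spacing $1/(5D)$ on $[-1,1]^D$. The children of $w$ are
$$w^{(i)}(x)=w(x)\Big(\frac{\iota}{K}+\frac{1-\iota}{D^2}\sum_q\chi_i(\omega_{t_*}(x,q))\Big),\qquad 1\le i\le K.$$
They sum to $w$.

**Updating the basis.** Let $|f|\le1$ and $w_1=1$. Round $\ell=1,\dots,L$ has three steps.

1. *Refine.* Split $w_\ell$ recursively $j$ times. This gives $N=K^j$ cells $w_T$ that sum to $w_\ell$.
2. *Solve and estimate.* Let $c_T$ minimize
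$$J_T(c)=|w_T|^{-1}\int|f-c\cdot\psi|^2w_T\,d\mu+\gamma(1+|c|^2).$$
Put $f_T=c_T\cdot\psi$ and $e_T=J_T(c_T)$.
3. *Mark.* Compute the soft rank
$$r_T=|w_\ell|^{-1}\sum_{T'}|w_{T'}|\min\{1,e_{T'}/e_T\}.$$
Let $\theta_T$ be $2-2r_T/\beta$ clipped to $[\beta,1]$, and set $w_{\ell+1}=\sum_T\theta_Tw_T$.

The output is $Pf=\sum_\ell\sum_T(1-\theta_T)w_Tf_T$. It lies in an input-dependent trial space of dimension at most $LND_p$, where
$$N\le(2kL/\eta)^C\varepsilon^{-C/L}.\tag{2}$$

**Proposition 4.1.** *For every probability measure $\mu$, every measurable $f$ with $|f|\le1$ and every $g\in\Sigma_{k,p}$,*
$$\max\{\|Pf-f\|_\mu,\|Pf-g\|_\mu\}\le(1+\eta)\|f-g\|_\mu+\varepsilon+3\Delta(g),$$
*where $\Delta(g)=5B(g)D_p^{1/2}\big(\gamma+\mu(\Gamma_\gamma(g))\big)^{1/2}$.*

Up to $\eta$ and the additive terms, these are the two inequalities satisfied by an orthogonal projection onto a space containing $g$. Here they hold for all meshes at once.

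### 4.2 Nonlinear Céa lemmas

**Theorem 4.2 (Céa lemma in $L^2$).** *Let $k,p\ge1$ and $\eta,\varepsilon\in(0,\frac14)$. The estimate*
$$\|f-\mathcal Rf\|\le(1+\eta)\,\sigma_{k,p}(f)+\varepsilon\quad\text{for all measurable }f:\Omega\to[-1,1]\tag{3}$$
*is achieved by each of the following.*

*(a) For any $L\ge1$, a Galerkin Transformer of depth $L$ and width at most $p^m(kL/\eta)^C\varepsilon^{-C/L}$.*

*(b) A Galerkin Transformer with at most $(kp\,\eta^{-1}\log(1/\varepsilon))^C$ parameters in total. For every probability measure $\mu$, the same weights also give $\|f-\mathcal Rf\|_\mu\le(1+\eta)\|f-g\|_\mu+\varepsilon$ for all $g\in\Sigma_{k,p}$ with $B(g)\le1/\varepsilon$ and $\mu(\Gamma_\varepsilon(g))=0$.*

*(c) For any $L\ge1$, an $L$-round scheme with discontinuous integrands and at most $CL(kpL/\eta^2)^m\varepsilon^{-2m/L}$ moments.*

**Theorem 4.3 (Céa lemma for Darcy flow).** *Let $k,p\ge1$ and $\varepsilon\in(0,\frac14)$. There is a Galerkin Transformer $\mathcal G$ of depth at most $C\log^2(1/\varepsilon)$ and width at most $Cp^m(k\log(1/\varepsilon))^C$, with outputs in $H^1(\Omega)$, such that*
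$$\|\nabla(u_a-\mathcal G(a))\|\le(2\kappa+3)\,\mathcal E_{k,p}(a)+\varepsilon\quad\text{for all measurable }a:\Omega\to[1,\kappa].$$

**Interpretations.** If $a$ is piecewise constant on a mesh, one may take $g'=ag$ in $\mathcal E_{k,p}$. Up to a constant factor and $\varepsilon$, the network is then as accurate as the finite element method on the best interface-fitted mesh with $k$ interfaces. It is told nothing about that mesh.

Theorem 4.2(b) applies to every sequence length and every point cloud with the same weights. Its last condition only asks that the comparison interfaces stay slightly away from the nodes. Part (c), with $L\approx\log(1/\varepsilon)$ and fixed $\eta$, uses $(kp)^m$ moments up to logarithms. This is the order of the dimension of the trial space on a single tensor grid with $k\ge m$ interfaces.

**The role of normalization.** The matrix $H_t$ in (1) is a weighted version of $\widetilde K^\top\widetilde V/n$, with equal key and value projections and uncentered row normalization. Driving it towards the identity stretches a thin cloud of tokens until no interface passes close to all of it. Our proofs use attention only to form averages, so the upper bounds extend to other architectures that can do this.

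### 4.3 The necessity of depth

**Theorem 4.4.** *Let $\Lambda,L,M\ge1$. Suppose that an $L$-round scheme with $M$ moments has one of the following properties.*

*(i) $m\ge2$, and $\|1_E-\mathcal R1_E\|\le\Lambda\sigma_{2,0}(1_E)+\varepsilon$ for all measurable $E\subset\Omega$.*

*(ii) $m=2$, $f_0=0$ and $u_0=x_2$. For every $a=1+1_E$, the output lies in $H^1(\Omega)$ and $\|\nabla(u_a-\mathcal G(a))\|\le\Lambda\mathcal E_{2,0}(a)+\varepsilon$.*

*Then, with an absolute constant $c>0$,*
$$M\ge c\,\Lambda^{-4}L^{-2}\varepsilon^{-1/(L+1)}.$$

**Corollary 4.5.** *Let $m,k\ge2$ in Theorem 4.2, and let $d\ge(kp\,\eta^{-1}\log(1/\varepsilon))^C$. The least depth at which a Galerkin Transformer of width $d$ satisfies (3) lies between two constant multiples of $1+\log(1/\varepsilon)/\log d$.*

For two-phase inputs, every moment of a given round is affine in the input. Theorem 4.4 therefore isolates the benefit of letting test functions depend on earlier layers, which is the dynamic basis update of [5].

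## 5 Conclusion

With fixed weights, a Galerkin Transformer can compete with the best mesh for each input, and it needs depth to do so at small width. The results have four limitations.

1. The exponents $C$ are large, so the construction is not a practical recipe.
2. The total number of parameters is controlled only in Theorem 4.2(b).
3. For Darcy flow at polylogarithmic width, a gap remains between the lower bound $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ on depth and the upper bound $\log^2(1/\varepsilon)$.
4. The lower bound concerns worst-case inputs on the continuum, and none of the results concerns training.

---

# Appendices

## A Network structures

**Lemma A.1.** *Let the inputs take values in a compact interval. Consider an $L$-round scheme with $M$ moments and jointly continuous integrands. Let $z\mapsto U_z$ be continuous into $X=L^2(\Omega)$ or $H^1(\Omega)$. For every $\tau>0$, some Galerkin Transformer of depth $L$ and width $O(M+m)$ has output within $\tau$ of $U_{z(f)}$ in $X$, for all $f$. Its decoder does not read the token value $\alpha$.*

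*Proof.* Reserve channels for $1$, $x$, $\alpha$, the integrands and the moments. Let $W^Q$ and $W^K$ select the constant channel. The attention then adds $\int yW^V\,d\mu$ to every token, so it can write the averages of the integrand channels into the moment channels.

The preceding pointwise network approximates the integrands uniformly on a box containing a neighborhood of all attainable moments. By uniform continuity and induction on $\ell$, the computed moments can be made uniformly close to the exact ones.

On this box, a smooth partition of unity in $z$ approximates $U_z$ in $X$ by a function smooth in $(x,z)$. Its piecewise linear interpolants on uniform simplicial grids converge in the Lipschitz norm. Every continuous piecewise linear function is a ReLU network [1], which gives the decoder.

If layer normalization is present, its bias supplies the constant key. A row $h$ of values is replaced by $(h,-h,R,-R)$. This row has mean zero, and as $R\to\infty$, normalization followed by a suitable gain returns $h$ uniformly on bounded sets. ∎

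A *program* is a list of functions of $(x,\alpha)\in\Omega\times[-1,1]$. Each is a coordinate or a constant, or is obtained from earlier ones by a sum, product, maximum, reciprocal, square root, or the average $h\mapsto\int h(x,f(x))\,d\mu$. It is *$R$-bounded*, with $R\ge2$, if for all $f$ and $\mu$ its values lie in $[-R,R]$ and the arguments of its reciprocals and square roots are at least $1/R$.

**Lemma A.2.** *An $R$-bounded program of length $S$ can be computed within $\tau\in(0,1)$, uniformly in $x,\alpha,f,\mu$, by a Galerkin Transformer whose number of parameters is polynomial in $S$ and $\log(R/\tau)$.*

*Proof.* Clip each argument to its admissible range. This does not change the exact values, and it makes each operation $2R^2$-Lipschitz in the supremum norm. It therefore suffices to perform each operation within $\tau'=\tau(4R^2)^{-S}$.

Sums, maxima and clipping are exact. Averages are formed as in Lemma A.1. A product costs $O(\log(R/\tau'))$ parameters [29, Proposition 3].

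For $t\in[1/R,R]$, the Newton iterations $y\leftarrow y(2-ty)$ and $y\leftarrow y(3-ty^2)/2$, started at $1/R$, increase to $1/t$ and $t^{-1/2}$. They reach accuracy $\tau'/(2R)$ in $O(\log(R/\tau'))$ steps. They are bounded programs made of sums and products, so the preceding argument applies to them. ∎

## B Proof of the nonlinear Céa lemmas

The two auxiliary lemmas used below are proved in Section B.4.

### B.1 Proof of Proposition 4.1

Write $\sigma=\|f-g\|_\mu$, $B=B(g)$, $\Gamma=\Gamma_\gamma(g)$ and $\Delta=\Delta(g)$.

**Cut cells.** Fix a round $\ell$. For each interface $\xi_i$ of $g$, Lemma B.1 designates some children of every split as *pure* and gives them signs. Call a cell $T$ *cut* if, for some $i$, neither $T$ nor any of its ancestors is a pure child for $\xi_i$. Then
$$\sum_{T\text{ cut}}|w_T|\le k\Big(1-\frac1{8D}\Big)^j|w_\ell|\le\delta|w_\ell|.\tag{4}$$
An uncut cell inherits, for each $i$, the sign of the first pure child on its path. Let $s_T$ be the resulting sign vector, and put $g_T=c_{s_T}\cdot\psi$. If $x\notin\Gamma$ and $g_T(x)\ne g(x)$, then $(s_T)_i\,\xi_i\cdot v(x)<-\gamma$ for some $i$. Summing the second bound of Lemma B.1 over $k$ interfaces and $j$ levels gives
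$$\sum_{T\text{ uncut}}\int_{\{g_T\ne g\}\setminus\Gamma}w_T\,d\mu\le kj\iota|w_\ell|=\gamma|w_\ell|.\tag{5}$$
Moreover $|g_T-g|\le2BD_p^{1/2}$ everywhere.

**Local orthogonality.** Since $c_T$ minimizes the quadratic $J_T$,
$$J_T(c)=e_T+|w_T|^{-1}\int|c\cdot\psi-f_T|^2w_T\,d\mu+\gamma|c-c_T|^2.$$
For an uncut cell, take $c=c_{s_T}$ to obtain
$$|w_T|e_T+\int|f_T-g_T|^2w_T\,d\mu\le\int|f-g_T|^2w_T\,d\mu+2\gamma B^2|w_T|.\tag{6}$$
On every cell, $\int|f_T-f|^2w_T\,d\mu\le|w_T|e_T$. By (5), (6) and Minkowski's inequality,
$$\sum_{T\text{ uncut}}|w_T|e_T\le(\sigma+\Delta)^2.\tag{7}$$

**Marking.** Among the cells with $r_T<\beta$, consider one with the smallest $e_T$. All these cells contribute their full mass to its rank, so their total mass is less than $\beta|w_\ell|$. Every other cell has $\theta_T=\beta$. Hence
$$|w_{\ell+1}|\le2\beta|w_\ell|,\qquad\sum_\ell|w_\ell|\le2,\qquad|w_{L+1}|\le\varepsilon^2.\tag{8}$$
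If $\theta_T<1$, then (4) and (7) give
$$\frac\beta2<r_T\le\delta+\frac{(\sigma+\Delta)^2}{e_T|w_\ell|}.$$
As $\delta\le\beta/4$, this implies $e_T\le4(\sigma+\Delta)^2/(\beta|w_\ell|)$. Using (4) again,
$$\sum_{T\text{ cut}}(1-\theta_T)|w_T|e_T\le\frac{4\delta}\beta(\sigma+\Delta)^2=\frac{\eta^2}L(\sigma+\Delta)^2.\tag{9}$$

**Assembly.** Let $T$ now range over the cells of all rounds and one further index $\infty$. Put $\pi_T=(1-\theta_T)w_T$, $\pi_\infty=w_{L+1}$ and $f_\infty=0$. Then $\sum_T\pi_T=1$ and $Pf=\sum_T\pi_Tf_T$. For a family $h_\bullet=(h_T)$, define
$$\|h_\bullet\|_*^2=\sum_T\int|h_T|^2\pi_T\,d\mu.$$
Jensen's inequality gives $\|\sum_T\pi_Th_T\|_\mu\le\|h_\bullet\|_*$, with equality when $h_T$ does not depend on $T$.

For uncut $T$, set $\tilde f_T=f_T$. For cut $T$ and for $T=\infty$, set $\tilde f_T=f$ and $g_T=g$. By (8) and (9),
$$\|f_\bullet-\tilde f_\bullet\|_*\le\eta(\sigma+\Delta)+\varepsilon.$$
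By (5) and (8),
$$\|g_\bullet-g\|_*+B\sqrt{2\gamma}\le2BD_p^{1/2}(\mu(\Gamma)+2\gamma)^{1/2}+B\sqrt{2\gamma}\le\Delta.$$
By (6), both $\|\tilde f_\bullet-f\|_*$ and $\|\tilde f_\bullet-g_\bullet\|_*$ are at most $\|f-g_\bullet\|_*+B\sqrt{2\gamma}\le\sigma+\Delta$. The triangle inequality now bounds $\|f_\bullet-f\|_*$ and $\|f_\bullet-g\|_*$ by $(1+\eta)\sigma+\varepsilon+3\Delta$. ∎

### B.2 Proof of Theorem 4.2

It suffices to obtain an additive error $C\varepsilon$ and then rescale $\varepsilon$. Choose $\gamma\le\varepsilon$ as in Lemma B.2, and also so small that $5\varepsilon^{-1}(D_p\gamma)^{1/2}\le\varepsilon$. We can keep $\log(1/\gamma)\le Cp\log(k/\varepsilon)$. Proposition 4.1 then gives, with $Pf$ in place of $\mathcal Rf$, both (3) and the estimate for general $\mu$ in (b).

**(b)** Take $L=\lceil\log(1/\varepsilon)\rceil$. The construction of $P$ is a program, with linear systems solved by Cholesky factorization. Its length is polynomial in $L$, $N$, $D_p$ and $t_*$. The following bounds hold for all $f$ and $\mu$:

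- Every weight is at least $(\beta(\iota/K)^j)^L$.
- By Lemma B.1, $c\gamma^2I\preceq H_t\preceq DI$, and hence $\|A_t^{\pm1}\|\le(C/\gamma)^{t_*}$.
- The matrices of the least-squares problems lie between $\gamma I$ and $(D_p+1)I$.
- $\gamma\le e_T\le2$.

So the program is $R$-bounded, with $\log R$ polynomial in $j$, $L$, $p$ and $\log(k/\gamma)$. Lemma A.2 and (2) give the claim.

**(a)** Clip the operations of the program as in Lemma A.2. Round $\ell$ reads $f$ only through the $N(D_p+1)$ numbers $\int f\psi w_T\,dx$ and $\int f^2w_T\,dx$, which we call $z_\ell$. Every other average integrates a known continuous function of $x$ and of moments already computed, so it is a continuous function of those moments. Thus $P$ is an $L$-round scheme with continuous integrands and a continuous decoder. Apply Lemma A.1 and (2).

**(c)** We use two known facts. First, for every nonzero integrable $w\ge0$ and every $Q\ge1$, some nonzero polynomial of degree at most $Q$ has a zero set whose complement has at most $CQ^m$ components, each of mass at most $CQ^{-m}|w|$ [15]. Second, the zero set of a nonzero polynomial of degree at most $r$ meets at most $CQ^{m-1}$ of these components [26, Theorem A.2].

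Take $Q=\lceil Ck/\delta\rceil$. Let the cells be the restrictions of $w_\ell$ to the components, omitting those of mass zero, and stop if $|w_\ell|=0$. Call a cell cut if an interface meets its component. Use exact local projections, that is, $\gamma=0$. Set $\theta_T=1$ on cells in decreasing order of $e_T$ until their mass exceeds $\beta|w_\ell|/2$, and set $\theta_T=0$ on the rest.

Now (4) holds, and $g_T=g$ on uncut cells, so (6) and (7) hold with $\Delta=0$. Each cell has mass at most $\delta|w_\ell|$, which gives (8). The marked uncut cells have mass at least $\beta|w_\ell|/4$, and their indicators $e_T$ dominate those of all unmarked cells, which gives (9). The assembly step is unchanged. Only finitely many partitions can occur, and the scheme uses at most $CLQ^m(D_p+1)$ moments. ∎

### B.3 Proof of Theorem 4.3

Put $\eta=1/(\kappa+1)$, $\bar a=(\kappa+1)/2$ and $b=1-a/\bar a$, so that $|b|\le1-2\eta$. For a field $F\in L^2$, define $\mathcal SF\in u_0+H^1_0$ by
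$$\int\nabla\mathcal SF\cdot\nabla\phi=\int F\cdot\nabla\phi+\bar a^{-1}\int f_0\phi\qquad\text{for all }\phi\in H^1_0.$$
The map $\mathcal S$ does not depend on $a$, and $\|\nabla(\mathcal SF-\mathcal SF')\|\le\|F-F'\|$. The solution satisfies
$$u_a=\mathcal SF_*,\qquad F_*=b\nabla u_a=\nabla u_a-\bar a^{-1}a\nabla u_a.$$
In particular, $F_*$ is within $\mathcal E_{k,p}(a)$ of $(\Sigma_{k,p})^m$.

Let $\tau$ be a small constant multiple of $\varepsilon$. By Meyers' estimate on Lipschitz domains [14, 21], $\|\nabla u_a\|_{L^{2+c}}\le C$ uniformly in $a$. So for some $R\le\tau^{-C}$, componentwise clipping to $[-R,R]$, written $[\cdot]_R$, changes $\nabla u_a$ by at most $\tau$ in $L^2$.

Construct $P$ with tolerance $\tau/R$, with $\lceil\log(R/\tau)\rceil$ rounds, and with $\gamma$ from Lemma B.2. Let $P_RF=R\,P(F/R)$, taken componentwise. Apply Lemma B.2 to the components of $b[\nabla u_a]_R/R$. Together with Proposition 4.1, this gives a field $g$ such that
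$$\|F_*-g\|\le\mathcal E_{k,p}(a)+C\tau,\qquad\|P_RF-g\|\le(1+\eta)\|F-g\|+C\tau\tag{10}$$
for every $F$ whose components are bounded by $R$.

Set $F^0=0$. Suppose that $F^t$ depends continuously, in $L^2$, on the moments $z$ computed so far. Then so does $[\nabla\mathcal SF^t]_R$, and the attainable $z$ form a bounded set. By a partition of unity in $z$, there is a jointly continuous field $E^t(x,z)$, with components bounded by $R$, that is within $\tau$ of $[\nabla\mathcal SF^t]_R$ in $L^2$ for all attainable $z$. Define
$$F^{t+1}=P_R(bE^t).$$
The field $bE^t$ is a continuous function of $(x,a(x),z)$. As in Section B.2(a), this step therefore consists of further rounds with continuous integrands, and $F^{t+1}$ depends continuously on the moments.

Clipping is nonexpansive, so
$$\|bE^t-F_*\|\le(1-2\eta)(\|F^t-F_*\|+2\tau).$$
Combining this with (10) and $(1+\eta)(1-2\eta)\le1-\eta$ gives
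$$\|F^{t+1}-F_*\|\le(1-\eta)\|F^t-F_*\|+(2+\eta)\mathcal E_{k,p}(a)+C\tau.$$
We have $\|F_*\|\le C$ and $(2+\eta)/\eta=2\kappa+3$. After $t=\lceil C\log(1/\tau)\rceil$ steps,
$$\|\nabla(\mathcal SF^t-u_a)\|\le(2\kappa+3)\mathcal E_{k,p}(a)+C\tau.$$
The scheme has $O(\log^2(1/\varepsilon))$ rounds and, by (2), at most $Cp^m(k\log(1/\varepsilon))^C$ moments. Apply Lemma A.1 with $U_z=\mathcal SF^t$ and $X=H^1$. ∎

### B.4 Auxiliary results

**Lemma B.1.** *In every split, $c\gamma^2I\preceq H_t\preceq DI$. For each unit vector $\xi$, some children can be designated pure and given signs $s_i$ so that*
$$\sum_{i\text{ pure}}|w^{(i)}|\ge\frac{|w|}{8D},\qquad\sum_{i\text{ pure}}\int_{\{s_i\xi\cdot v\le-\gamma\}}w^{(i)}\,d\mu\le\iota|w|.$$

*Proof.* We have $|v_q-v|\le\gamma$ and $1\le|v_q|\le C$. For a unit vector $\xi$, the number $\xi\cdot v_q(x)$ is the value at $t_q$ of a polynomial of degree less than $D$. Because the first entry of $v$ is $1$, the coefficient vector of this polynomial has norm at least $c\gamma$. Any $D$ nodes determine the polynomial. So for some $c_0=c_0(D)\in(0,1]$, at most $D-1$ of its $D^2$ values are smaller than $c_0\gamma$ in absolute value. Hence
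$$\big\langle 1_{\{|\xi\cdot v_q|\ge c_0\gamma\}}\big\rangle\ge1-1/D.\tag{11}$$

Let $\lambda_t$ be the least eigenvalue of $H_t$. By (11), $\lambda_0\ge c\gamma^2$. Since $|R_t^{-1}\omega_t|^2=\omega_t^\top H_t^{-1}\omega_t\le1/\lambda_t$,
$$H_{t+1}\succeq\lambda_tR_t^{-1}H_tR_t^{-\top}=\lambda_tI.$$
Thus $\lambda_t$ is nondecreasing. Together with $\operatorname{tr}H_t=D$, this proves the first claim.

Consider the scale-invariant potential
$$\Theta(A)=\langle\log|Av_q|^2\rangle-\tfrac2D\log|\det A|.$$
Normalize $A$ so that its least singular value is $1$, and let $\xi$ be a top right singular vector. Then $|Av_q|\ge\max\{1,\|A\|\,|\xi\cdot v_q|\}$ and $|\det A|\le\|A\|^{D-1}$. So (11) gives $\Theta(A)\ge2\log(c_0\gamma)$. On the other hand, $\Theta(I)\le C$.

Since $\langle\omega_t^\top H_t^{-1}\omega_t\rangle=1$, Jensen's inequality gives
$$\Theta(A_{t+1})-\Theta(A_t)\le\tfrac1D\log\det H_t\le\tfrac1D(\log\lambda_t-\lambda_t+1).$$
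The last step uses $\operatorname{tr}H_t=D$ and $\log x\le x-1$. While $\lambda_t\le\frac12$, the potential thus drops by at least $(\log2-\frac12)/D$ per step. By monotonicity, $\lambda_{t_*}\ge\frac12$.

Now fix any unit vector $\xi$. Write $\omega=\omega_{t_*}$, and let $\zeta$ be the unit vector along $A_{t_*}^{-\top}\xi$. Then $\zeta\cdot\omega$ has the sign of $\xi\cdot v_q$, and $\langle(\zeta\cdot\omega)^2\rangle\ge1/(2D)$. Hence $|\zeta\cdot\omega|\ge1/(2\sqrt D)$ with probability at least $1/(4D)$.

Call $i$ pure if the linear form $\zeta$ has a strict constant sign $s_i$ on $\operatorname{supp}\chi_i$. These supports have diameter less than $1/(2\sqrt D)$. So on the event above, only pure hat functions are nonzero at $\omega$. As $\iota\le\frac12$, the first inequality follows.

If $i$ is pure and $s_i\xi\cdot v(x)\le-\gamma$, then $s_i\xi\cdot v_q(x)\le0$ for all $q$. Therefore $w^{(i)}(x)=\iota w(x)/K$, which gives the second inequality. ∎

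**Lemma B.2.** *Let $\mu$ be Lebesgue measure, $k,p\ge1$ and $\varepsilon\in(0,\frac14)$. There is $\gamma_0$ with $\log(1/\gamma_0)\le Cp\log(k/\varepsilon)$ such that the following holds. For each $f$ with $|f|\le1$, some $g\in\Sigma_{k,p}$ satisfies $\|f-g\|\le\sigma_{k,p}(f)+\varepsilon$ and $\Delta(g)\le\varepsilon$ for all $\gamma\le\gamma_0$.*

*Proof.* The Remez inequality [3] states that $\sup_\Omega|h|\le(4m/|E|)^p\sup_E|h|$ for every polynomial $h$ of degree at most $p$ and every measurable $E\subset\Omega$. The coefficient norm of $h$ is at most $C^p\sup_\Omega|h|$. Hence, for $c\ne0$,
$$\big|\{|c\cdot\psi|\le t|c|\}\big|\le Ct^{1/p}.$$
In the same way, $|\Gamma_\gamma(g)|\le Ck\gamma^{1/r}$.

Take $g$ with error at most $\sigma_{k,p}(f)+\varepsilon/2$, and replace by zero every $c_s$ with $|c_s|>B$. The pointwise error can increase only where $|c_s\cdot\psi|<2$, and there it becomes at most $1$. The $k$ hyperplanes in $\mathbb R^D$ produce at most $(k+1)^D$ sign vectors. So the squared error increases by at most $C(k+1)^D(2/B)^{1/p}$, which is at most $\varepsilon^2/4$ for $B=(k/\varepsilon)^{Cp}$. The bound on $|\Gamma_\gamma(g)|$ then gives $\gamma_0$. ∎

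## C Proof of the necessity of depth

Notation in this appendix is independent of Appendix B. A *strip* of thickness $\delta$ is a set $\{h(x_1)\le x_2\le h(x_1)+\delta\}\subset[0,1]^2$ with $h$ affine. Let $S_0=[0,1]\times[\frac14,\frac12]$. The following lemma is proved in Section C.2.

**Lemma C.1 (indistinguishable channels).** *Consider an $L$-round scheme with $M$ moments on $[0,1]^2$, and let $\tau\in(0,1)$. Put $\rho=c\tau^3L^{-4}M^{-2}$ and $\delta=\rho^{L+1}/4$, where $c$ is a small absolute constant. There are sets $E,E'\subset S_0$ and strips $S,S'\subset S_0$, of thickness $\delta$ and slopes in $[0,1]$, such that:*

- *$1_E$ and $1_{E'}$ have the same moments;*
- *$|E\triangle S|+|E'\triangle S'|\le\tau\delta$;*
- *$S'$ lies at least $10\delta$ above $S$ on every vertical line.*

### C.1 Proof of Theorem 4.4 and Corollary 4.5

Apply Lemma C.1 with $\tau$ a small absolute multiple of $\Lambda^{-2}$. We show that $\varepsilon^2>\tau\delta$. Since $\tau\delta\ge(\tau\rho/4)^{L+1}$, this proves the theorem. Suppose instead that $\varepsilon\le\sqrt{\tau\delta}$.

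**Case (i).** Restricting to inputs independent of $x_3,\dots,x_m$ reduces the problem to $m=2$. The two inputs have the same reconstruction, so
$$\sqrt\delta\le\|1_E-1_{E'}\|\le2\Lambda\sqrt{\tau\delta}+2\varepsilon\le4\Lambda\sqrt{\tau\delta}.$$
This is false for our choice of $\tau$.

**Case (ii).** We first describe the solution for $a=1+1_E$. Let $h$ define the lower edge of $S$. Put $n=(-h',1)$ and $c_S=1/(2|n|^2)\ge\frac14$, and define
$$g=e_2-c_Sn1_S,\qquad g'=(1+1_S)g=e_2+(e_2-2c_Sn)1_S.$$
The vector $e_2-2c_Sn$ is tangent to the strip, so $g'$ is divergence free in $\Omega$.

Let $H$ be $x_2-h(x_1)$ clipped to $[0,\delta]$, and let $\chi=\min\{1,\delta^{-1/2}\operatorname{dist}(\cdot,\partial\Omega)\}$. The function $\tilde u=x_2-c_S\chi H$ has the correct boundary values, and
$$\|\nabla\tilde u-g\|^2\le C\big(\|(1-\chi)1_S\|^2+\|H\nabla\chi\|^2\big)\le C\delta^{3/2}\le C\tau\delta.$$
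Testing the equation with $u_a-\tilde u$ gives $\|\nabla(u_a-\tilde u)\|\le\|g'-a\nabla\tilde u\|\le C\sqrt{\tau\delta}$. Therefore
$$\mathcal E_{2,0}(a)\le\|\nabla u_a-g\|+\|a\nabla u_a-g'\|\le C\sqrt{\tau\delta}.$$
By hypothesis, $\|\nabla\mathcal G(a)-g\|\le C\Lambda\sqrt{\tau\delta}$. The corresponding bound holds for $a'=1+1_{E'}$ and $S'$.

The moments of $a$ and $a'$ agree. So $U=\mathcal G(a)-\mathcal G(a')\in H^1$ vanishes outside $E\cup E'$, and its gradient vanishes almost everywhere there. The function
$$Z=\partial_2U+c_S1_S-c_{S'}1_{S'}$$
is thus supported on a set of measure at most $3\delta$. By the Cauchy–Schwarz inequality, $\|Z\|_{L^1}\le C\Lambda\sqrt\tau\,\delta$.

By Markov's inequality, there is a vertical line on which $U$ is absolutely continuous, the section of $E\cup E'$ has length less than $10\delta$, and $\int|Z|\,dx_2\le2\|Z\|_{L^1}$. On this line, $U$ has one zero below $S_0$ and another between $S$ and $S'$. Integrating $\partial_2U$ between them gives $c_S\delta\le C\Lambda\sqrt\tau\,\delta$. This is again false. ∎

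**Corollary 4.5.** For the upper bound, take $L=\lceil C\log(1/\varepsilon)/\log d\rceil$ in Theorem 4.2(a). For the lower bound, note that $\sigma_{k,p}\le\sigma_{2,0}$ and $M\le Ld^2$. Theorem 4.4 then gives $L^3d^2\ge c\varepsilon^{-1/(L+1)}$. Either $L>d\ge\log(1/\varepsilon)$, or $d^5\ge c\varepsilon^{-1/(L+1)}$. Both alternatives imply the claim. ∎

### C.2 Auxiliary results

We use two classical facts.

- *Lewis' lemma* [18]. A finite-dimensional subspace of $L^1(\nu)$ has a basis $\phi=(\phi_1,\dots,\phi_n)$ with $\int\phi\phi^\top/|\phi|\,d\nu=I$, where $0/0=0$. In particular, $\int|\phi|\,d\nu=n$.
- *Lyapunov's convexity theorem.* Given a measurable $f$ with $0\le f\le1$ and finitely many integrable functions $\phi_i$, some set $E\subset\{f>0\}$ satisfies $\int_E\phi_i\,dx=\int f\phi_i\,dx$ for all $i$.

We also need an elementary form of velocity averaging [13].

**Lemma C.2.** *Let $\phi$ be bounded and compactly supported on $[0,1]\times\mathbb R$, and let $e$ be affine with $|e|\le\rho$ on $[0,1]$. Then*
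$$\int_{\mathbb R^2}\Big|\int_0^1\big[\phi(x,b_0+b_1x+e(x))-\phi(x,b_0+b_1x)\big]dx\Big|^2db_0\,db_1\le4\pi\rho\|\phi\|^2_{L^2}.$$

*Proof.* Let $\hat\phi$ be the unitary Fourier transform in the second variable. Plancherel's identity in $b_0$, and then in $b_1$, turns the left side into
$$\int\frac{2\pi}{|\xi|}\int_0^1|\hat\phi(x,\xi)|^2\,|e^{i\xi e(x)}-1|^2\,dx\,d\xi.$$
Now use $|e^{it}-1|^2\le2|t|$. ∎

*Proof of Lemma C.1.* We concentrate a small mass on thinner and thinner strips, each time correcting the moments that the scheme has already seen.

**Relaxation.** For a bounded function $f$, define relaxed moments by using the integrands $(1-f)\Phi_\ell(\cdot,0;\cdot)+f\Phi_\ell(\cdot,1;\cdot)$. They agree with the true moments on indicators. Let $V_\ell(f)$ be the span of the components of $\Phi_i(\cdot,1;z_{<i})-\Phi_i(\cdot,0;z_{<i})$ for $i\le\ell$, where $z$ denotes the relaxed moments of $f$. Its dimension is at most $M$, and $V_1$ does not depend on $f$. By induction on the rounds,
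$$f'-f\perp V_\ell(f)\quad\Longrightarrow\quad z_{\le\ell}(f')=z_{\le\ell}(f)\ \text{ and }\ V_{\ell+1}(f')=V_{\ell+1}(f).\tag{12}$$

**Nested strips.** Put $\vartheta=c_1\tau/L$ and $\rho=c_1\vartheta^3/(LM^2)$, where $c_1$ is a small absolute constant. Identify each strip with the unit square by a vertical shear and dilation. In the coordinates of $S_{\ell-1}$, let
$$S_\ell=\{b_0+b_1x\le y\le b_0+b_1x+\rho\},\qquad1\le\ell\le L+1,$$
with a new pair $(b_0,b_1)\in[0,\frac13]^2$ at each step. Expectations refer to independent uniform choices of the pairs not yet fixed. All slopes in the original coordinates lie in $[0,1]$, and $|S_{L+1}|=\delta$. Define the heights
$$\lambda_\ell=(1-\vartheta)\Big(\frac\rho{1-\vartheta}\Big)^{L+1-\ell},\qquad\text{so that}\quad\lambda_\ell|S_\ell|\le2\delta.$$

**The densities.** Start with $G_0=A_0=S_0$, $f_0=\lambda_01_{S_0}$ and $u_0=0$.

For $1\le\ell\le L$, let $\nu=dx/|S_{\ell-1}|$. Let $\phi$ be a Lewis basis in $L^1(\nu)$ of the restriction of $V_\ell(f_{\ell-1})$ to $A_{\ell-1}$, extended by zero. Set
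$$G_\ell=A_{\ell-1}\cap\{|\phi|\le M/\vartheta\},\qquad B_\ell=A_{\ell-1}\setminus G_\ell,\qquad A_\ell=S_\ell\cap G_\ell.$$
Then $\nu(B_\ell)\le\vartheta$ and $\int_{G_\ell}|\phi|^2d\nu\le M^2/\vartheta$.

For $0\le\ell\le L$, define
$$h_\ell=(1-\vartheta)\lambda_\ell1_{G_\ell}(\rho^{-1}1_{S_{\ell+1}}-1_{S_\ell}),\qquad f_{\ell+1}=f_\ell+h_\ell-u_\ell,$$
where, for $\ell\ge1$,
$$\zeta_\ell=\int h_\ell\phi\,d\nu,\qquad u_\ell=\zeta_\ell\cdot\phi/|\phi|.$$
The density $f_\ell$ depends only on $S_0,\dots,S_\ell$. Hence $\phi$, $G_\ell$ and $B_\ell$ are determined before $S_\ell$ is chosen.

We have $|u_\ell|\le|\zeta_\ell|1_{A_{\ell-1}}$, and the Lewis identity gives $f_{\ell+1}-f_\ell\perp V_\ell(f_{\ell-1})$. By (12) and induction, $V_\ell(f_{\ell-1})=V_\ell(f_\ell)$ for all $\ell$. So $f_{L+1}$ has the same relaxed moments as $f_L$, whichever $S_{L+1}$ is chosen.

**The corrections are small.** Fix $S_0,\dots,S_{\ell-1}$. The vector $\zeta_\ell$ equals $(1-\vartheta)^2\lambda_{\ell-1}$ times the difference between the means of $\phi1_{G_\ell}$ over $S_{\ell+1}$ and over $S_\ell$. Each mean is an average of line integrals. In the coordinates of $S_{\ell-1}$, corresponding lines differ by an affine function that is bounded by $\rho$ and independent of the pair defining $S_\ell$. That pair has density $9$. Lemma C.2 and Jensen's inequality give
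$$\mathbb E|\zeta_\ell|^2\le36\pi\rho\,\lambda_{\ell-1}^2M^2/\vartheta.$$
For $i\ge\ell$, the offset $b_0$ of $S_\ell$ translates $S_i$ vertically. So $S_i$ covers a given point with probability at most $3|S_i|/|S_{\ell-1}|$, and $\mathbb E|S_i\cap B_\ell|/|S_i|\le3\vartheta$. Consequently
$$Y_\ell=\frac{|\zeta_\ell|^2}{\vartheta^2\lambda_{\ell-1}^2}+\frac8\tau\Big(\frac{|S_\ell\cap B_\ell|}{|S_\ell|}+\frac{|S_{L+1}\cap B_\ell|}{|S_{L+1}|}\Big)$$
has expectation at most $(36\pi+48)c_1/L\le1/(64L)$.

For $\ell=1,\dots,L$ in turn, fix $S_\ell$ so that the conditional expectation of $Y_1+\dots+Y_\ell$ does not increase. At the end, $Y=\sum_\ell Y_\ell$ has mean at most $1/64$ over $S_{L+1}$.

Draw $S_{L+1}$ twice, independently, and call the results $S$ and $S'$. With probability $1/16$, their pairs satisfy $b_0'\ge b_0+\frac16$ and $b_1'\ge b_1$. The gap between them is then at least $(\frac16-\rho)\delta/\rho\ge10\delta$. Since $1/16>2/64$, we can choose such a pair with $Y\le1$ for both strips.

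**Conclusion.** Summing the recursion gives
$$f_{L+1}=(1-\vartheta)1_{S\cap G_L}+\sum_{\ell=1}^L\lambda_\ell1_{S_\ell\cap B_\ell}+\sum_{\ell=0}^L\vartheta\lambda_\ell1_{A_\ell}-\sum_{\ell=1}^Lu_\ell.$$
As $Y\le1$, we have $|u_\ell|\le\vartheta\lambda_{\ell-1}1_{A_{\ell-1}}$. Hence
$$0\le f_{L+1}\le1-\vartheta+2\sum_{\ell\le L}\lambda_\ell\le1-\vartheta+8\rho\le1.$$
Also $S\setminus G_L\subset\bigcup_\ell B_\ell$. Using $\lambda_\ell|S_\ell|\le2\delta$ and $Y\le1$ once more,
$$\|f_{L+1}-1_S\|_{L^1}\le\big((4L+3)\vartheta+\tau/4\big)\delta\le\tau\delta/2.$$
By Lyapunov's theorem, some $E\subset S_0$ has the same integrals as $f_{L+1}$ against $1$, $1_S$ and $V_L(f_{L+1})$. Then $|E\triangle S|=\|f_{L+1}-1_S\|_{L^1}$, and by (12) the moments of $1_E$ are the relaxed moments of $f_L$. The same construction for $S'$ gives $E'$. ∎
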